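# The Sharp Entropy Condition for Adaptive Volterra Filters with Stationary Finite-Alphabet Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For a stationary input with $q$ values, we determine the largest entropy rate at which the Wiener–Hopf matrix of a Volterra filter of degree $d$ can be singular. The result holds for all $q$ and $d$ and for arbitrary memory, redundant powers of a single symbol being omitted. Above this rate the geometric mean of the eigenvalues is bounded away from zero uniformly in the memory. At smaller positive rates we bound the rank as the memory grows. Identification and echo cancellation serve as examples.**

## I. Introduction

Györfi [6] studied the recursion

$$V_{n+1}=V_n-\frac1{n+1}\big((X_{n+1},V_n)-Y_{n+1}\big)X_{n+1} \tag{1}$$

for stationary observations with invariant $\sigma$-algebra $\mathcal F$. Under moment conditions alone, it converges almost surely to a least squares solution. The $L\times L$ Wiener–Hopf matrix $E(X_1X_1^T\mid\mathcal F)$ may, however, have rank $L'<L$. Then there are $L-L'$ directions in which the initial vector is never corrected. One application in [6] is identification by Volterra series, whose terms are products of input symbols.

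This suggests a question that does not seem to have been asked: how much information can a stationary input carry while leaving this matrix singular? For a linear filter and a finite alphabet the answer is none, since a linear relation determines each symbol from its past. A nonlinear relation can leave most symbols free, and it may connect symbols that are arbitrarily far apart.

We answer the question for every finite alphabet and every degree. The critical entropy rate does not grow with the memory of the filter, and it is attained by one of two run-length constrained sources. Above it, no independence, mixing, or Markov assumption is needed for the limit of (1) to be unique.

## II. Persistent Excitation for Dependent Inputs

Let $\{Z_n\}$ be stationary, with values in a set $\mathcal A$ of $q\ge2$ real numbers whose minimum spacing is $\Delta$. Its entropy rate is

$$h=\lim_n \frac1n H(Z_1,\dots,Z_n),$$

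with logarithms to base 2. For a degree $d\ge1$ and a memory $M$, let $X_n$ be the vector of all monomials

$$\prod_{j=1}^M Z_{n-M+j}^{\epsilon_j},\qquad 0\le\epsilon_j\le q-1,\quad \sum_j\epsilon_j\le d. \tag{2}$$

Higher powers of a single symbol are omitted, because on $\mathcal A$ they are combinations of lower ones. Let $L$ be the dimension of $X_n$, and let $L'$ be the rank of $R=E(X_1X_1^T)$. Write

$$d=k(q-1)+s,\qquad 0\le s<q-1.$$

Nonsingularity of $R$, also called persistent excitation, is usually established for inputs of a prescribed structure. Nowak and Van Veen [9] treated independent inputs and pseudorandom multilevel sequences, for which $d+1$ levels suffice. Tu, Frostig, and Soltanolkotabi [13] verified a small-ball condition for Volterra series driven by independent noise.

For a general input one can count zeros of polynomials. A nonzero combination of the monomials (2) is nonzero on at least the fraction $(q-s)q^{-k-1}$ of $\mathcal A^M$ ([2], [7]). Thus singularity implies

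$$h\le\log q+\frac1M\log\big(1-(q-s)q^{-k-1}\big),$$

but this bound becomes empty as $M$ grows. To find the exact condition we use all shifts of the relation at once.

Let $\alpha$ and $\beta$ be the positive roots of

$$\sum_{i=1}^d\frac{(q-1)^{i-1}}{\alpha^i}=1,\qquad\quad \sum_{i=1}^k\frac{q-1}{\beta^i}+\frac{s}{\beta^{k+1}}=1, \tag{3}$$

and put

$$\Lambda=\max(\alpha,\beta),\qquad \gamma=\min(1,\Delta/2)^d.$$

*Theorem 1:* a) If $h>\log\Lambda$, then $R$ is positive definite for every $M$, and

$$(\det R)^{1/L}\ge\left(\frac{\gamma\,(h-\log\Lambda)}{\log 4q}\right)^2. \tag{4}$$

b) For every $\mathcal A$ and $d$ there is a stationary ergodic input with $h=\log\Lambda$ for which $R$ is singular whenever $M\ge d$.

For $q=2$ the two equations in (3) coincide. For $q=d+1$ both roots equal $d$. In general either root can be the larger: for $q=3$ it is $\alpha$ when $d=3$, and $\beta$ when $d=4$. Some rounded values of $\log\Lambda$ follow.

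| | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| $q=2$ | 0.694 | 0.879 | 0.947 | 0.975 |
| $q=3$ | 1.000 | 1.303 | 1.450 | 1.501 |
| $q=4$ | 1.203 | 1.585 | 1.756 | 1.846 |

Below the critical rate, entropy still controls the rank.

*Theorem 2:* Fix $d$ and an input with $\eta=h/\log q>0$, and let $M\to\infty$.

a) We have $\liminf L'/L\ge\eta^{d-1}$. If $1/\eta$ is an integer, some input of this entropy rate attains equality.

b) If $\eta>1-1/d$, then $L'/L=1-O(1/M)$. For $d\ge2$ there is an input with $\eta=1-1/d$ and $\limsup L'/L\le1-d!/d^d$.

For binary inputs, the optimal rank bounds for arbitrary sets of words (Wei [15], Keevash and Sudakov [8]) give $\eta^d$ in part a). Stationarity therefore lowers the exponent by one.

## III. Small Values of Shifted Polynomials

Order exponent vectors by the last coordinate at which they differ. The *leading exponent* of a nonzero polynomial is the largest exponent vector occurring in it. Call a polynomial *admissible* if its leading coefficient is 1, its total degree is at most $d$, and its degree in each variable is at most $q-1$.

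View a set $\mathcal W\subset\mathcal A^N$ as the set of leaves of its prefix tree. A vector $\kappa\in\{0,\dots,q-1\}^N$ is a *profile* of $\mathcal W$ if this tree has a rooted subtree in which every node of depth $x-1$ has exactly $\kappa_x+1$ children, for $x=1,\dots,N$. The empty set has no profiles.

Our first lemma is essentially known. Profiles are the lexicographic standard monomials of [3], [4], their use for counting zeros is the footprint bound [5], and part b) follows the induction of Schwartz [11]. We include the proof because we need a bound on the size of the polynomial.

*Lemma 1:* a) The number of profiles of $\mathcal W$ is $|\mathcal W|$.

b) Let $p(z_1,\dots,z_N)$ be admissible, with leading exponent $\epsilon$. If $\mathcal W$ has a profile $\kappa\ge\epsilon$, coordinatewise, then $|p(w)|\ge\gamma$ for some $w\in\mathcal W$.

*Proof:* a) Put $\mathcal W_a=\{w:aw\in\mathcal W\}$. Then $(\kappa_1,\kappa')$ is a profile of $\mathcal W$ exactly when $\kappa'$ is a profile of $\mathcal W_a$ for at least $\kappa_1+1$ letters $a$. Hence the number of profiles of $\mathcal W$ is the sum of the corresponding numbers for the sets $\mathcal W_a$. Use induction on $N$.

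b) Put $p_N=p$, and let $p_{x-1}$ be the coefficient of $z_x^{\epsilon_x}$ in $p_x$. Then $p_x$ depends only on $z_1,\dots,z_x$ and has degree $\epsilon_x$ in $z_x$. Also $p_0=1$.

If $f$ has degree at most $j$ and $b_0<\dots<b_j$ are letters, the coefficient of $z^j$ in $f$ has absolute value

$$\left|\sum_{i=0}^j\frac{f(b_i)}{\prod_{l\ne i}(b_i-b_l)}\right|\le\sum_{i=0}^j\frac{|f(b_i)|}{i!(j-i)!\Delta^j}\le\left(\frac2\Delta\right)^j\max_i|f(b_i)|.$$

Walk down the subtree belonging to $\kappa$. At step $x$ at least $\epsilon_x+1$ letters are available, so one of them gives $|p_x|\ge(\Delta/2)^{\epsilon_x}|p_{x-1}|$. The resulting leaf has the required property. ∎

For a sequence $e=(e_1,\dots,e_r)$ of integers between 1 and $q-1$, define

$$F_e(\lambda)=\sum_{i=1}^r\frac{e_i}{\lambda^i}\prod_{j<i}(q-e_j). \tag{5}$$

The next lemma removes all dependence on the positions of the variables.

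*Lemma 2:* Let $\epsilon\in\{0,\dots,q-1\}^M$ be nonzero, and let $e_1\ge\dots\ge e_r$ be its nonzero coordinates. Suppose that $0<\lambda\le q$ and $F_e(\lambda)\le1$. Let $K_x$, $x\in\mathbb Z$, be independent and uniform on $\{0,\dots,q-1\}$. Call $t$ *blocked* if $K_{t+j}<\epsilon_j$ for some $j$. Then for every finite $I\subset\mathbb Z$,

$$P\{\text{every }t\in I\text{ is blocked}\}\le(\lambda/q)^{|I|}. \tag{6}$$

*Proof:* Take independent coins indexed by $(x,u)$, $0\le u<q$, where coin $(x,u)$ shows heads with probability $1/(q-u)$. Represent $K_x$ as the least $u$ for which $(x,u)$ shows heads. Put $S_u=\{j:\epsilon_j>u\}$. The set of blocked points is then the union of the sets $x-S_u$ over all coins showing heads.

We use induction on $|I|$, the empty set being trivial. Let $t=\min I$. The coins that can block $t$ are $(t+j,u)$ with $j\in S_u$. Give such a coin the index $i$ if $j$ is the $i$th smallest element of $S_u$. Since $t$ is the least point of $I$, a coin of index $i$ blocks at most $i$ points of $I$.

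We have $|S_u|\ge i$ exactly when $u<e_i$. So there is one coin of index $i$ for each $u<e_i$, and all of them show tails with probability

$$\prod_{u<e_i}\left(1-\frac1{q-u}\right)=\frac{q-e_i}q.$$

Inspect the coins one at a time, in a fixed order of nondecreasing index, and stop at the first head. If there is none, $t$ is not blocked. The probability of stopping at index $i$ is $e_iq^{-i}\prod_{j<i}(q-e_j)$.

Condition on the coin at which we stop, and let $I'$ consist of the points of $I$ that this coin does not block. Then $|I|-i\le|I'|<|I|$. The event that all of $I'$ is blocked does not depend on this coin, and it is increasing in the others. The other inspected coins show tails, so the conditional probability of this event is at most its unconditional probability. By induction the latter is at most $(\lambda/q)^{|I|-i}$. Summing over $i$ gives $(\lambda/q)^{|I|}F_e(\lambda)$, which proves (6). ∎

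## IV. The Extremal Exponents

The function $F_e$ is decreasing, with $F_e(1)\ge1$ and $F_e(q)=1-\prod_j(1-e_j/q)<1$. The equations (3) say that $F_e=1$ for the two sequences

$$(1,\dots,1)\qquad\text{and}\qquad(q-1,\dots,q-1,s) \tag{7}$$

of sum $d$, a final zero being omitted. In particular $1\le\Lambda<q$. We show that no other way of distributing the degree gives a larger root.

*Lemma 3:* If $q-1\ge e_1\ge\dots\ge e_r\ge1$ and $\sum e_i\le d$, then $F_e(\Lambda)\le1$.

*Proof:* Appending ones increases $F_e$, so assume that $\sum e_i=d$. The assertion holds for the sequences (7), which settles $q=2$. Let $q\ge3$, and write $\nu=q-1$ and $\lambda=\Lambda$.

Suppose first that $\lambda\le\nu$. With $g_j(x)=(j+(q-j)x)/\lambda$ we have $F_e(\lambda)=g_{e_1}\circ\dots\circ g_{e_r}(0)$. For $x\ge0$,

$$g_{j+1}(x)\le\frac1\lambda+g_j(x)\le g_1(g_j(x)).$$

Splitting all entries into ones therefore does not decrease $F_e(\lambda)$, and the assertion follows.

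From now on let $\nu<\lambda<q$. For $1\le j\le\nu$ put

$$\rho_j=\frac\lambda{q-j}>1,\qquad f_j(y)=\rho_j(1+y).$$

Let $f_0$ be the identity, and write $f_e=f_{e_r}\circ\dots\circ f_{e_1}$. Substituting $e_i/\lambda=q/\lambda-1/\rho_{e_i}$ into (5) and telescoping gives

$$\big(1-F_e(\lambda)\big)\prod_i\rho_{e_i}=1-\frac{q-\lambda}\lambda f_e(0).$$

Let superscripts denote iteration, and put $y_i=f_\nu^i(0)$, so that $y_{i+1}=\lambda(1+y_i)$. By comparison with the sequences (7), it suffices to prove that

$$f_e(0)\le\max\{f_1^d(0),\,f_s(y_k)\}. \tag{8}$$

We shall use the following consequence of $\lambda<q$:

$$\rho_{j+1}-\rho_1\rho_j\ge\frac{\rho_1\,j}{(q-j)(q-j-1)}\ge\frac{\rho_1}{\nu^2},\qquad1\le j<\nu. \tag{9}$$

*Step 1: Sequences of sum at most $\nu$.* For real $x\ge0$ define

$$f_c^x(y)=\rho_c^xy+\rho_c\frac{\rho_c^x-1}{\rho_c-1}.$$

Let $e'$ be a nonempty sequence, in any order, with entries at least $c\ge1$ and sum $m\le\nu$. We claim that

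$$f_{e'}(y)\le\max\{f_m(y),\,f_c^{m/c}(y)\},\qquad y\ge0. \tag{10}$$

The left side is a nonnegative combination of products of log-convex functions of the entries, so it is convex in the entries. For fixed length $x+1$ and sum $m$, it is therefore maximal when $x$ of the entries equal $c$. The remaining entry is best placed last, because $f_j\circ f_c-f_c\circ f_j=\rho_j-\rho_c$. The value is then

$$\frac{\lambda\big(1+f_c^x(y)\big)}{q-m+cx}.$$

This is a convex function of $x$ divided by a positive affine one. Its maximum on $0\le x\le m/c-1$ is thus attained at an endpoint, which gives (10).

*Step 2: An upper envelope.* For $t=i\nu+m$, with $i\ge1$ and $0\le m<\nu$, put

$$B(t)=\max\{f_m(y_i),\,f_1^m(y_i)\}.$$

We show that

$$f_j(B(t))\le B(t+j),\qquad1\le j<\nu. \tag{11}$$

For $1\le m\le\nu$ consider the inequality

$$(1+y)(q+1-m)\le2(1+y_{i+1}). \tag{12}$$

It holds for $y=f_m(y_i)$ and all $i\ge0$. Indeed, with $a=q-m$ we have $y=y_{i+1}/a$, and (12) reduces to $(a-1)(y_{i+1}-a)\ge0$.

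It also holds for $y=f_1^m(y_i)$ and $i\ge1$. To see this we may assume $m\ge2$. Then (9) gives

$$y\le\rho_1^m(y_i+m)\le\rho_1\rho_{m-1}(y_i+m).$$

Hence the left side of (12) is at most

$$2+(\nu-m)+\lambda\rho_1(y_i+m)\le2+\lambda\left(1+\frac1\nu\right)(y_i+\nu)\le2+2\lambda(1+y_i),$$

where the last step uses $y_i\ge\nu$. This proves (12). Its case $m=\nu$ says that $f_1^\nu(y_i)\le y_{i+1}$.

If $m+j\le\nu$, then (11) follows from this last fact and from (10) with $c=1$. If $m+j>\nu$, the inequality $f_j(y)\le f_{m+j-\nu}(y_{i+1})$ is equivalent to

$$(1+y)\left(1+\frac{\nu-m}{q-j}\right)\le1+y_{i+1}. \tag{13}$$

Since $q-j\ge2$, this follows from (12). Thus (11) is proved.

For $d\ge\nu$, the number $B(d)$ is at most the right side of (8). If $k=1$, this follows from $y_1=\nu\rho_1\le f_1^\nu(0)$. If $k\ge2$, then $1+y_k>\nu^2$. So (9) gives $f_1(f_j(y_k))\le f_{j+1}(y_k)$ for $1\le j<\nu$, and hence $f_1^s(y_k)\le f_s(y_k)$.

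*Step 3: Reaching the envelope.* Suppose that the entries of $e$ exceeding 1 have sum $m\le\nu$. If $m=0$ there is nothing to prove. Otherwise $f_m(0)\le m\rho_1\le f_1^m(0)$, so (10) gives $f_e(0)\le f_1^d(0)$.

Now suppose that these entries have sum greater than $\nu$. By Step 2 it is enough to find an initial segment $e'$ of $e$ that contains all entries equal to $\nu$, has sum $t\ge\nu$, and satisfies $f_{e'}(0)\le B(t)$. If $e_1=\nu$, take exactly the entries equal to $\nu$.

If $e_1<\nu$, end the segment at the first entry $c$ that brings the sum above $\nu$. Then $2\le c<\nu$. Let $m\le\nu$ be the sum of the earlier entries, and let $y$ be the value they produce from 0. We must verify (13) with $i=0$ and $j=c$.

For $y\le f_m(0)$ this follows from (12). In particular, the case of a single earlier entry is settled. By (10), it remains to consider $y=f_c^{m/c}(0)$ with $m\ge2c$. Put $a=q-c$ and $v=\nu-m$, so that $0\le v<c$. Then (13) becomes

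$$\frac y\lambda(a+v)\le a-\frac v\lambda. \tag{14}$$

Since $(\rho^x-1)/(\rho-1)$ is nondecreasing in $\rho$ for $x\ge1$, we have

$$\frac y\lambda\le\frac{(q/a)^{m/c}-1}c.$$

Let $c\ge3$. From $c/q\le1/2$ we get $(q/a)^{m/c}\le4^{m/q}\le1+3m/q$. Moreover $q=m+1+v\ge3(1+v)$. Therefore

$$\frac y\lambda(a+v)\le\frac{3m(a+v)}{cq}=\frac3c(a-1)+\frac{3(1+v)}q\cdot\frac{c-v}c\le a-\frac vc,$$

which implies (14).

Let $c=2$. We have $(1+2/a)^{(a+1)/2}\le3$, because its natural logarithm, $(a+1)\operatorname{artanh}(1/(a+1))$, decreases in $a\ge1$. If $v=0$, then $m=a+1$, and we obtain $y/\lambda\le1$, which is (14). If $v=1$, then $a=m\ge4$ and

$$(1+2/a)^{a/2}\le3\sqrt{\frac a{a+2}}\le\frac{3(a+1)}{a+2}.$$

Hence

$$\frac y\lambda(a+1)\le a+1-\frac{3(a+1)}{2(a+2)}\le a-\frac14.$$

Here $\lambda>\nu\ge5$, so (14) holds again. ∎

## V. The Wiener–Hopf Matrix

*Proof of Theorem 1:* a) Let $p$ be an admissible polynomial in $M$ variables. For $N=n+M-1$ and $I\subset\{0,\dots,n-1\}$, put

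$$\mathcal W(I)=\{w\in\mathcal A^N:\ |p(w_{t+1},\dots,w_{t+M})|<\gamma\text{ for all }t\in I\}.$$

Shifting a polynomial shifts its leading exponent. By Lemma 1 b), every profile of $\mathcal W(I)$, taken as the sequence $K$ of Lemma 2, blocks all points of $I$. Lemmas 1 a), 2, and 3 now give

$$|\mathcal W(I)|\le q^N(\Lambda/q)^{|I|}. \tag{15}$$

For the constant polynomial $p=1$, inequality (15) is immediate.

Let $\delta=P\{|p(Z_1,\dots,Z_M)|\ge\gamma\}$. Let $I$ now be the random set of those $t\in\{0,\dots,n-1\}$ for which $|p(Z_{t+1},\dots,Z_{t+M})|<\gamma$. By stationarity, $E|I|=n(1-\delta)$ and $H(I)\le nH_2(\delta)$, where $H_2$ is the binary entropy function. Conditioning on $I$ and applying (15), we obtain

$$H(Z_1,\dots,Z_N)\le nH_2(\delta)+N\log q-n(1-\delta)\log(q/\Lambda).$$

Divide by $n$ and let $n\to\infty$. Since $H_2(\delta)\le2\sqrt\delta$ and $\Lambda\ge1$,

$$h-\log\Lambda\le H_2(\delta)+\delta\log(q/\Lambda)\le\sqrt\delta\,\log4q.$$

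Thus $E\,p(Z_1,\dots,Z_M)^2\ge\gamma^2\delta$ is at least the right side of (4).

Arrange the monomials (2) in increasing order. The Gram determinant $\det R$ is the product of the squared distances, in mean square, from each monomial to the span of its predecessors. Each factor equals $Ep^2$ for an admissible $p$. This proves (4).

b) We use maximum entropy constrained sources, as in Shannon [12]. Suppose that a finite prefix-free set of words satisfies $\sum_w\lambda^{-|w|}=1$. Concatenate independent words, choosing $w$ with probability $\lambda^{-|w|}$. The stationary version of this process is ergodic. Its entropy rate is the entropy of one word divided by the mean length, which is $\log\lambda$. Fix $a_0\in\mathcal A$.

If $\Lambda=\alpha$, take the words consisting of at most $d-1$ letters different from $a_0$, followed by $a_0$. The resulting input satisfies

$$\prod_{j=0}^{d-1}(Z_{n-j}-a_0)=0.$$

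If $\Lambda=\beta$, fix $\mathcal S\subset\mathcal A\setminus\{a_0\}$ with $|\mathcal S|=s$. Take the words $a_0^ia$ with $0\le i<k$ and $a\ne a_0$, together with the words $a_0^ka$ with $a\in\mathcal S$. The resulting input satisfies

$$\prod_{a\in\mathcal S}(Z_n-a)\ \prod_{j=1}^k\prod_{a\ne a_0}(Z_{n-j}-a)=0.$$

In both cases the word probabilities sum to 1 by (3). The relation has total degree $d$, has degree at most $q-1$ in each variable, and involves at most $d$ consecutive symbols. Hence $R$ is singular for $M\ge d$. ∎

*Proof of Theorem 2:* Let $\mathcal W_M$ be the set of input words of length $M$ that have positive probability. By Lemma 1 b), those monomials (2) whose exponents are profiles of $\mathcal W_M$ are linearly independent on $\mathcal W_M$. Call a $d$-element set $S\subset\{1,\dots,M\}$ *good* if its indicator is such a profile. Then $L'$ is at least the number of good sets, while $L=\binom Md+O(M^{d-1})$.

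The family of profiles of all the sets $\mathcal W_M$ is closed under lowering entries, taking consecutive subblocks, and appending a zero. It is therefore the language of a one-sided subshift. By Lemma 1 a) it contains $|\mathcal W_M|\ge2^{hM}$ words of length $M$. Every subshift carries an invariant measure whose entropy equals its topological entropy [14, ch. 8]. Consequently there is a two-sided stationary process $\{K_n\}$, of entropy rate at least $h$, whose blocks are almost surely profiles.

We use the familiar fact that distant symbols are nearly independent given the remote past (compare [10]). Put

$$\mathcal T=\bigcap_g\sigma(K_i,\ i\le-g),\qquad \xi_n=P(K_n\ne0\mid\mathcal T).$$

Then

$$h\le H(K_0\mid\mathcal T)\le P(\xi_0>0)\log q.$$

So $a=P(\xi_0>\tau)$ has a limit of at least $\eta$ as $\tau\downarrow0$. By reverse martingale convergence,

$$\theta_g=E\big|P(K_0\ne0\mid K_i,\ i\le-g)-\xi_0\big|\to0.$$

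Write $\pi(S)=P(\xi_j>\tau\text{ for all }j\in S)$, and suppose that all gaps in $S$ are at least $g$. In the expected product of the indicators of $\{K_j\ne0\}$, $j\in S$, replace the indicators by the $\xi_j$, one at a time from right to left. When the $j$th variable is replaced, the other factors lie in $[0,1]$ and are measurable with respect to $\sigma(K_i,\ i\le j-g)$. Each replacement therefore costs at most $\theta_g$, and

$$P(K_j\ne0\text{ for all }j\in S)\ge\tau^d\pi(S)-d\theta_g.$$

If the left side is positive, then $S$ is good. Hence a set that has gaps at least $g$ and is not good satisfies

$$\pi(S)\le d\theta_g\tau^{-d}. \tag{16}$$

For fixed $g$, only $O(M^{d-1})$ sets have a smaller gap.

If $\eta>1-1/d$, choose $\tau$ with $a>1-1/d$. Then $\pi(S)\ge1-d(1-a)>0$ for every $S$, so (16) is impossible for large $g$. This proves the first assertion of b).

In general, let $J$ be the number of $j\in\{1,\dots,M\}$ with $\xi_j>\tau$. By Jensen's inequality, the average of $\pi(S)$ over all $S$ is

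$$E\binom Jd\Big/\binom Md\ge a^d-O(1/M).$$

On the other hand, $\pi(S)\le a$ for every $S$. If $G_M$ is the fraction of good sets, (16) therefore gives

$$a^d\le aG_M+d\theta_g\tau^{-d}+O(1/M).$$

Let $M\to\infty$, then $g\to\infty$, and then $\tau\downarrow0$. This proves the inequality in a).

For the sharpness assertions, take a set $D$ of residues modulo $m$ and a uniform random residue $\Theta$. Let the $Z_n$ be independent and uniform when $n+\Theta\in D$, and equal to $a_0$ otherwise. This input is stationary, with $\eta=|D|/m$. The monomials in the variables $Z_j-a_0$ span the same space as (2).

If $|D|=1$, such a monomial vanishes unless all its indices are congruent modulo $m$. Thus $\limsup L'/L\le m^{1-d}$. If $m=d$ and $|D|=d-1$, every product of $d$ variables with distinct residues vanishes. These products form an asymptotic fraction $d!/d^d$ of the basis. ∎

The left side of (4) cannot be replaced by the least eigenvalue. Concatenate independent, uniformly chosen balanced blocks of $\pm1$, with a random phase. Long blocks give an entropy rate arbitrarily close to 1. Yet $Z_1+\dots+Z_M$ is bounded, so the least eigenvalue is $O(1/M)$.

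## VI. Examples

### Identification

Let the input $Z_n\in\mathcal A$ and the output $Y_n$ of a system be jointly stationary, with $EY_1^2<\infty$ and invariant $\sigma$-algebra $\mathcal F$. The conditional law of the input given $\mathcal F$ is almost surely stationary. Denote its entropy rate by $h_{\mathcal F}$. Theorem 1, applied to this law, shows that $E(X_1X_1^T\mid\mathcal F)$ is positive definite on the event $\{h_{\mathcal F}>\log\Lambda\}$.

We now use the theorem in [6, sec. II]. Suppose that the arithmetic means of $X_nX_n^T$, $X_nY_n$, and $\|X_n\|^4$ have finite limits, the first two being $A$ and $W$, and that $A$ is positive definite. Then (1) converges to $A^{-1}W$. Here the limits exist by the ergodic theorem. So for every memory and every $V_0$,

$$\lim_nV_n=E(X_1X_1^T\mid\mathcal F)^{-1}E(X_1Y_1\mid\mathcal F)\qquad\text{a.s. on }\{h_{\mathcal F}>\log\Lambda\}.$$

If $Y_n=(V^*,X_n)+N_n$ with $E(N_1X_1\mid\mathcal F)=0$, the limit is the true coefficient vector $V^*$. For the inputs of Theorem 1 b) and $M\ge d$, different coefficient vectors produce identical observations, so no procedure can identify them all.

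The smallest alphabet on which all Volterra coefficients of degree $d$ can be distinguished has $d+1$ letters. For this alphabet the condition is simply $h_{\mathcal F}>\log d$. Thus an ergodic input with more entropy than $d$ letters can carry identifies every such system, whatever its memory.

### Echo Cancellation

A nonlinear echo canceller uses products of transmitted symbols as regressors [1]. Line coding makes these symbols dependent. Suppose that a finite-state encoder maps $b$ independent fair bits to $\ell$ symbols, injectively in each state, and that its state chain is irreducible and in steady state.

The transmitted sequence is then cyclostationary, and the matrix governing (1) is the average over the $\ell$ phases [6, sec. III]. This average is the matrix $R$ of the sequence with a uniform random shift. That sequence is stationary and ergodic, with entropy rate $b/\ell$. The optimal canceller is therefore unique, for every memory, whenever

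$$b/\ell>\log\Lambda.$$

For example, every such code that maps four bits to three ternary symbols excites all cubic cancellers, since $4/3>1.304$. Every such code that maps eight bits to ten binary symbols excites all quadratic cancellers, since $0.8>0.695$. Neither conclusion depends on the code table.
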